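\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Privacy-Preserving Identification of Linear Gaussian Systems:\\
Two Public Rounds Asymptotically Match a Trusted Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

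\begin{document}
\maketitle

\begin{abstract}
This paper asks whether optimal identification under a Fisher information privacy constraint needs a trusted center when the signals of a system have different owners. The participants are honest but curious, share public randomness and communicate only in public. Each imposes its own positive definite privacy matrix.
A two-round protocol is constructed that releases any finite family of quadratic statistics without bias. On every data set it meets the privacy constraint, and its covariance equals the Cram\'er-Rao bound of a trusted center, up to a factor arbitrarily close to one and an additive term that does not depend on the data.
Consequently, for smoothly parameterized, regularly identifiable stationary Gaussian systems with positive definite spectrum, any fixed number of participants attain the exact asymptotic mean squared error of the best trusted center, without encryption.
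Two converse results, both at zero gain, show where this ends. In scalar Gaussian regression, the best one-round protocol is determined exactly and is strictly worse. In multi-affine regression with independent Gaussian inputs and noise, public protocols with any number of rounds can asymptotically match the Fisher information of a center if and only if the regression is affine.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

The signals needed to identify one system often belong to different owners. A utility sets prices while an aggregator meters the response, or two firms run consecutive stages of one process. The parameters describe how the signals depend on each other, so no owner can identify them alone. The owners may hand their data to a trusted center, or emulate one by encryption \citep{tan}. Alternatively, each may publish randomized messages about its own data. The second option needs neither a center nor a hardness assumption, but one expects it to be less accurate.

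The privacy-preserving Cram\'er-Rao lower bound (CRLB) of \citet{ke} makes it possible to pose this comparison with exact constants. They consider $y=H\theta+w$ with a public matrix $H$, and require the Fisher information of the output about $y$ to be at most a given matrix $S$. For Gaussian $w$ they find the smallest covariance of an unbiased estimate, and show that additive Gaussian noise attains it. When $S$ is block diagonal, this noise can be added locally, so a center is not needed.

The situation changes when the regressors are also sensitive, as are past outputs and other participants' inputs in a dynamic model. The informative statistics are then products of signals with different owners. If both factors are perturbed, the error contains the product of two privacy noises, and this term dominates under strong privacy. A center does not incur it. This paper shows that, for linear Gaussian systems, the participants can remove it themselves without losing even a constant factor in the limit.

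\subsection{Related Literature}

Fisher information was developed as a privacy metric by \citet{farokhi}, among others. The bound for a trusted center that serves as the benchmark here belongs to Hellinger-Kantorovich geometry. Channels with bounded Fisher information satisfy the contraction inequality of \citet{baudoin}, which extends \citet{luise}, and a Cram\'er-Rao inequality in this geometry is given by \citet{jaffe}. Part i) of Theorem~\ref{thm:gauss} is, in substance, the Gaussian case of these results. A short proof is included, using the score identity behind the bound of \citet{ke}. The new results concern what can be attained without a center.

When differential privacy protects single records, the absence of a center is known to be costly. Two parties cannot compute the inner product of binary vectors of length $K$ with error much below $\sqrt K$, whereas a center has constant error \citep{mcgregor,haitner}. Minimax rates under componentwise privacy, for vertically split regression, and for locally private spectral estimation are studied by \citet{amorino}, \citet{auddy} and \citet{issartel}, respectively. These results do not decide the present question. The matrix constraint protects every direction of a trajectory, like the $\ell_2$ adjacency used in private filtering \citep{leny}, and under it the center also pays a first-order price.

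Two ingredients of the protocol have predecessors. Noisy random projections were used for private distance estimation by \citet{kenthapadi}. Multiplying one's own data by another party's noisy release is standard in graph statistics \citep{imola}, and \citet{he} average the two resulting estimates of an inner product. The new step is the calibration of the second message. Its noise is matched to the gradient at the \emph{true} data, which no participant knows, instead of the much larger gradient at the published data. To my knowledge, no earlier center-free protocol attains the bound of a center for such statistics.

\subsection{Main Contributions}

Throughout, the participants follow the protocol, public randomness is available, and $S>0$ is block diagonal with respect to the participants.

\begin{enumerate}[label=\roman*),leftmargin=2em]
\item Any finite family of quadratic statistics can be released in two rounds, without bias and with the privacy constraint holding on every data set. The covariance is at most $1+7\eta$ times the CRLB of a center, for any $\eta\in(0,1/2]$, plus an explicit term that involves neither the data nor their dimension (Theorem~\ref{thm:quad}). No model for the data is assumed. The protocol also has the differential privacy guarantees of the Gaussian mechanism, up to a prescribed failure probability (Proposition~\ref{prop:dp}).

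\item For smooth nondegenerate Gaussian models, this recovers the Fisher information of the best center up to the same factor and an additive term that does not depend on $S$ (Theorem~\ref{thm:gauss}). For regular stationary Gaussian systems at a fixed privacy level, a two-round algorithm that does not use the true parameter attains the local asymptotic minimax error of a center (Theorem~\ref{thm:dyn}).

\item The second round is necessary. For scalar Gaussian regression at zero gain and $S=sI$, the optimal one-round Fisher information is computed exactly, and it is strictly smaller for every $s$ (Theorem~\ref{thm:one}).

\item The restriction to degree two is necessary. For multi-affine regression with independent Gaussian signals, at zero gain and $S=sI$, public protocols asymptotically match a center if and only if the regression is affine. Otherwise they lose a fixed fraction of the information, however many rounds are used (Theorem~\ref{thm:cubic}).
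\end{enumerate}

Section~\ref{sec:form} states the problem, Section~\ref{sec:main} gives the results, Section~\ref{sec:ex} evaluates an example, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

\textit{Notation.} $|\cdot|$ is the Euclidean norm, and $|x|_S^2=x^\top Sx$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\le$ is the positive semi-definite order. $\partial_a$ is the derivative in the $a$-th argument or parameter.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Privacy Mechanisms}

There are $p$ participants. Participant $i$ holds $x_i\in\mR^{m_i}$, typically a whole trajectory, and chooses a privacy level $S_i>0$. Write $x=\col\{x_1,\dots,x_p\}\in\mR^m$ and $S=\diag\{S_1,\dots,S_p\}$. The law of $x$ depends on a parameter $\theta$.

\begin{defn}[Private mechanism]
A mechanism produces an output $z$ with a density $p(z|x)$, with respect to a $\sigma$-finite measure, that is locally Lipschitz in $x$. Put $\zeta=\nabla_x\ln p(z|x)$. The mechanism is \emph{$S$-private} if
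\[
\cI_z(x)=\mE[\zeta\zeta^\top\mid x]\le S\quad\text{for almost every }x\in\mR^m .
\]
\end{defn}

A trusted center may use any $S$-private mechanism. Without a center, only the following ones are available.

\begin{defn}[Public protocol]
A public random element $R$ is drawn independently of $x$. In each of finitely many rounds, every participant publishes a message. Its density depends only on $R$, on the messages of earlier rounds and, in a locally Lipschitz way, on the sender's data. The output $z$ consists of $R$ and all messages.
\end{defn}

For a public protocol the density factorizes:
\begin{equation}\label{eq:rect}
p(z|x)=\textstyle\prod_{i=1}^p a_i(z,x_i).
\end{equation}
Hence the $i$-th block $\zeta_i$ of $\zeta$ depends only on $(z,x_i)$.

\begin{rem}
The constraint is imposed on the entire transcript. Given $z$ and its own data, a participant's private randomness says nothing more about the others. The constraint therefore covers eavesdroppers and every coalition of participants who follow the protocol. It does not cover participants who deviate from it.
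\end{rem}

\subsection{Fisher Information About the Parameter}

If $\ell$ is the score of $x$ with respect to $\theta$, then the score of $z$ is $\mE[\ell|z]$, and $\cI_z(\theta)=\Cov(\mE[\ell|z])$. The next lemma links the two scores.

\begin{lem}\label{lem:ibp}
Let the mechanism be $S$-private and $x\sim\cN(\mu,\Sigma)$ with $\Sigma>0$. For a polynomial vector field $V$, put $\cD V=(x-\mu)^\top\Sigma^{-1}V-\operatorname{div}V$. Then
\[
\mE[\zeta\mid x]=0,\qquad \mE[\cD V\mid z]=\mE[V^\top\zeta\mid z].
\]
For a public protocol, also $\mE[\zeta\mid x,R]=0$.
\end{lem}

\begin{proof}
Let $T(z)$ be bounded. Since $\mE[|\zeta|\mid x]\le\sqrt{\tr S}$, Fubini's theorem shows that $h(x)=\mE[T|x]$ has the bounded weak gradient $\mE[T\zeta|x]$. If $T=1$, or if $T$ is a function of $R$, then $h$ is constant. This gives the two zero means. Gaussian integration by parts gives $\mE[T\,\cD V]=\mE[V^\top\nabla h]=\mE[T\,V^\top\zeta]$.
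\end{proof}

\subsection{Problem Statement}

Three questions are addressed.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item \textbf{Release of statistics:} Which statistics can a public protocol release as accurately as a center?
\item \textbf{Attainability:} Can a public protocol attain the privacy-preserving CRLB of a dynamic system?
\item \textbf{Limitations:} How much interaction is needed, and when does no amount suffice?
\end{enumerate}

\section{Main Results}\label{sec:main}

\subsection{Two-Round Release of Quadratic Statistics}

Let $g:\mR^m\to\mR^n$ have components $g_a(x)=\frac12x^\top G_ax+b_a^\top x$ with symmetric $G_a$. Let $D(x)\in\mR^{m\times n}$ have the gradients $G_ax+b_a$ as its columns. By the classical Cram\'er-Rao inequality, an unbiased $S$-private release of $g(x)$ with locally bounded variance has, for almost every $x$, covariance at least
\begin{equation}\label{eq:crx}
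D(x)^\top S^{-1}D(x).
\end{equation}
Fix $\eta\in(0,\frac12]$, $\beta\in(0,1)$ and a positive number $\kappa\ge\|\sum_a(S^{-1/2}G_aS^{-1/2})^2\|$. Set
\begin{equation}\label{eq:par}
L=\Big\lceil\frac{16}{\eta^2}\Big(n+\ln\frac{4p}{\beta}\Big)\Big\rceil,\qquad
\tau=\frac{2}{1-\eta},\qquad \gamma=(1+\eta)^3\tau,\qquad \nu=\frac{2L\kappa}{\eta}.
\end{equation}
Each participant can replace $x_i$ by $S_i^{1/2}x_i$, so it suffices to describe and analyze the protocol for $S=I$. Let $D_i(x)\in\mR^{m_i\times n}$ be the $i$-th block of rows of $D(x)$. Then $D_i(x)=D_i(0)+\sum_jD_{ij}(x_j)$, where $D_{ij}(x_j)$ has columns $(G_a)_{ij}x_j$.

\begin{alg}[Two-round release, $S=I$]\label{alg:1}
All Gaussian variables below are independent. The public matrices $R_i\in\mR^{L\times m_i}$, the private matrices $E_{ij}\in\mR^{L\times n}$ and the private vectors $\xi_i\in\mR^L$ have standard Gaussian entries.
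\begin{description}[leftmargin=1.5em]
\item[Round 1.] Participant $j$ draws $d_j\sim\cN(0,\tau I)$ and publishes
\[
\tilde x_j=x_j+d_j,\qquad B_{ij}=R_iD_{ij}(x_j)+\sqrt\nu\,E_{ij}\quad(i=1,\dots,p).
\]
Everyone computes $B_i=R_iD_i(0)+\sum_jB_{ij}$.
\item[Round 2.] Participant $i$ publishes
\[
t_i=D_i(\tilde x)^\top x_i+\sqrt{\gamma/L}\;B_i^\top\xi_i\in\mR^n .
\]
\item[Estimate.] $\hat g=\frac12\big(\sum_it_i+D(0)^\top\tilde x\big)$.
\end{description}
\end{alg}

\begin{thm}\label{thm:quad}
For every $x\in\mR^m$, Algorithm~\ref{alg:1} satisfies $\cI_z(x)\le S$, $\mE[\hat g\mid x]=g(x)$ and
\begin{equation}\label{eq:cov}
\Cov(\hat g\mid x)=c_1\,D(x)^\top S^{-1}D(x)+c_2I_n ,
\end{equation}
where the constants satisfy $1\le c_1\le1+7\eta$ and $0<c_2\le7p^2\kappa L/\eta$.
\end{thm}

\begin{proof}
Take $S=I$ and fix $x$. The rows of $B_i$ are independent with law $\cN(0,\Gamma_i)$, where
\[
\Gamma_i=D_i(x)^\top D_i(x)+p\nu I_n,
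\]
and $B_i$ is independent of $d=\col\{d_1,\dots,d_p\}$.

\textbf{Accuracy.} The $a$-th component of $\sum_iD_i(\tilde x)^\top x_i+D(0)^\top\tilde x$ is
\[
x^\top(G_a\tilde x+b_a)+b_a^\top\tilde x=2g_a(x)+(G_ax+b_a)^\top d .
\]
Therefore
\begin{equation}\label{eq:err}
\hat g-g(x)=\tfrac12D(x)^\top d+\tfrac12\sqrt{\gamma/L}\,\textstyle\sum_iB_i^\top\xi_i .
\end{equation}
The terms are centered and uncorrelated, so the covariance is $\frac\tau4D(x)^\top D(x)+\frac\gamma4\sum_i\Gamma_i$. This is \eqref{eq:cov} with $c_1=(\tau+\gamma)/4$ and $c_2=\gamma p^2\nu/4$. The stated bounds follow from $\eta\le\frac12$.

\textbf{Privacy.} Reveal the transcript in the order $R$, $\tilde x$, $(B_{ij})$, $(t_i)$. Given its past, each of the last three stages is Gaussian, with a mean that is linear in the data and a covariance that does not depend on the data. If $x$ is replaced by $x+\delta$ and the past is held fixed, the squared standardized shifts of the three means are
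\begin{equation}\label{eq:shifts}
Q_1=\frac{|\delta|^2}{\tau},\qquad
Q_2=\frac1\nu\sum_{i,j}\|R_iD_{ij}(\delta_j)\|_F^2,\qquad
Q_3=\frac L\gamma\sum_i r_i^\top(B_i^\top B_i)^{-1}r_i ,
\end{equation}
where $r_i=D_i(\tilde x)^\top\delta_i$. By the chain rule for Fisher information, $\delta^\top\cI_z(x)\delta=\mE[Q_1+Q_2+Q_3]$.

Let $\delta^{(j)}\in\mR^m$ be $\delta_j$ padded with zeros. Then $\sum_a|G_a\delta^{(j)}|^2\le\kappa|\delta_j|^2$, and so
\begin{equation}\label{eq:Q2}
\mE Q_2=\frac L\nu\sum_{j,a}|G_a\delta^{(j)}|^2\le\frac\eta2|\delta|^2 .
\end{equation}
Next, $r_i=D_i(x)^\top\delta_i+e_i$, where $e_i$ is centered Gaussian with components $d^\top G_a\delta^{(i)}$. Since $\Gamma_i\ge D_i(x)^\top D_i(x)$, $\Gamma_i\ge\nu I$ and $\tau\le4$,
\begin{equation}\label{eq:split}
|\Gamma_i^{-1/2}D_i(x)^\top\delta_i|\le|\delta_i|,\qquad
\mE|\Gamma_i^{-1/2}e_i|^2\le\frac{\tau\kappa}{\nu}|\delta_i|^2\le\frac{2\eta}{L}|\delta_i|^2 .
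\end{equation}
The matrix $B_i^\top B_i$ is Wishart and independent of $r_i$. Hence, given $r_i\ne0$,
\begin{equation}\label{eq:wish}
\frac{r_i^\top\Gamma_i^{-1}r_i}{r_i^\top(B_i^\top B_i)^{-1}r_i}\sim\chi^2_{L-n+1}
\end{equation}
\citep[Theorem 3.2.12]{muirhead}. The reciprocal of this variable has mean $1/(L-n-1)$. By \eqref{eq:par}, $n\le\eta L/32$, so $L/(L-n-1)\le1+\eta$. Thus
\[
\mE Q_3\le\frac{L}{\gamma(L-n-1)}\Big(1+\frac{2\eta}L\Big)|\delta|^2\le\frac{|\delta|^2}{\tau}.
\]
Adding the three terms gives $\delta^\top\cI_z(x)\delta\le(1-\eta+\eta/2)|\delta|^2\le|\delta|^2$.
\end{proof}

\begin{rem}
Each round spends about half of the budget, and so has twice the noise variance of a center. The estimate averages the two errors, which restores the constant. The essential point is \eqref{eq:split}. The matrix $D_i(\tilde x)-D_i(x)$ may be much larger than $D_i(x)$, but it points in random directions and barely interacts with any fixed $\delta_i$. The sketches $B_i$ let participant $i$ calibrate its noise to $D_i(x)$ without knowing it.
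\end{rem}

The protocol does not rely on rare large leakages that an expectation would hide. Let $F$ be the standard Gaussian distribution function, and put
\[
\Delta(\varepsilon,r)=F(r/2-\varepsilon/r)-e^\varepsilon F(-r/2-\varepsilon/r).
\]
This is the smallest $\delta$ for which two unit-variance Gaussian laws with means $r$ apart are $(\varepsilon,\delta)$-indistinguishable \citep{dong}.

\begin{prop}\label{prop:dp}
For all $x\ne x'$, all $\varepsilon\ge0$ and every measurable set $\mathcal O$, Algorithm~\ref{alg:1} satisfies
\[
\mP(z\in\mathcal O\mid x)\le e^\varepsilon\,\mP(z\in\mathcal O\mid x')+\Delta(\varepsilon,|x-x'|_S)+\beta .
\]
\end{prop}

See Appendix~\ref{app} for the proof. Up to $\beta$, the transcript is thus as differentially private as the release of $x+\cN(0,S^{-1})$.

\subsection{Privacy-Preserving CRLB With and Without a Center}

Let $x\sim\cN(\mu_\theta,\Sigma_\theta)$, where $\mu_\theta$ and $\Sigma_\theta>0$ are continuously differentiable in $\theta\in\mR^n$. Fix $\theta$ and drop it from the notation. On symmetric matrices with the trace inner product, the operator
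\[
\cL(G)=\Sigma G\Sigma+\Sigma GS^{-1}+S^{-1}G\Sigma
\]
is self-adjoint and bounded below by $\lambda_{\min}(\Sigma)^2$. Define
\begin{equation}\label{eq:J}
b_a=(\Sigma+S^{-1})^{-1}\partial_a\mu,\qquad G_a=\cL^{-1}(\partial_a\Sigma),\qquad
\cJ_{aa'}=b_a^\top\partial_{a'}\mu+\tfrac12\tr(G_a\,\partial_{a'}\Sigma).
\end{equation}
For $\mu_\theta=H\theta$ and constant $\Sigma$, the matrix $\cJ^{-1}$ is the bound of \citet{ke}.

\begin{thm}\label{thm:gauss}
Let $\varrho$ be a positive number with $\varrho\ge\sum_a\|\Sigma^{-1/2}(\partial_a\Sigma)\Sigma^{-1/2}\|^2$.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item Every $S$-private mechanism satisfies $\cI_z(\theta)\le\cJ$.
\item For $\eta,\beta,L$ as in \eqref{eq:par}, an $S$-private two-round public protocol, tuned to $\theta$, satisfies
\[
\cI_z(\theta)\ge\frac{\cJ}{1+7\eta}-\frac{2p^2\varrho L}{\eta}I_n .
\]
\end{enumerate}
\end{thm}

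\begin{proof}
Put $\bar x=x-\mu$ and
\[
g_a=\tfrac12\bar x^\top G_a\bar x-\tfrac12\tr(G_a\Sigma)+b_a^\top\bar x,\qquad V_a=S^{-1}\nabla g_a .
\]
The score $\ell_a$ is the centered version of $(\partial_a\mu)^\top\Sigma^{-1}\bar x+\frac12\bar x^\top\Sigma^{-1}(\partial_a\Sigma)\Sigma^{-1}\bar x$. Comparing linear and quadratic terms, \eqref{eq:J} says that $\ell_a=g_a+\cD V_a$. Integration by parts then gives
\begin{equation}\label{eq:Jsum}
\cJ=\mE[g\ell^\top]=\Cov(g)+\mE[D(x)^\top S^{-1}D(x)],
\end{equation}
where $D(x)$ is the gradient matrix of $g$.

i) By Lemma~\ref{lem:ibp}, $\mE[\ell|z]=\mE[g+D^\top S^{-1}\zeta\mid z]$, and the two summands are uncorrelated. Jensen's inequality gives
\[
\cI_z(\theta)\le\Cov(g)+\mE[D^\top S^{-1}\cI_z(x)S^{-1}D]\le\cJ .
\]

ii) We first show that $\kappa=\varrho/4$ is allowed. After a linear change of coordinates, $S=I$ and $\Sigma=\diag\{\lambda_j\}$. Then $G_a$ is the entrywise product of $\Sigma^{-1/2}(\partial_a\Sigma)\Sigma^{-1/2}$ with the matrix
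\[
N_{jk}=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j\lambda_k+\lambda_j+\lambda_k}
=\int_0^\infty\frac{e^{-t(1/\lambda_j+1/2)}}{\sqrt{\lambda_j}}\,\frac{e^{-t(1/\lambda_k+1/2)}}{\sqrt{\lambda_k}}\,\mathrm dt .
\]
This matrix is positive semi-definite, and its diagonal entries are $1/(\lambda_j+2)\le\frac12$. Schur's inequality $\|N\circ X\|\le\max_jN_{jj}\|X\|$ gives $\sum_a\|G_a\|^2\le\varrho/4$.

Now release $g$ by Algorithm~\ref{alg:1}; its constant term is public. By \eqref{eq:cov} and \eqref{eq:Jsum}, $\Cov(\hat g)\le c_1\cJ+c_2I$ and $\mE[\hat g\ell^\top]=\cJ$. The Cauchy-Schwarz inequality yields
\[
\cI_z(\theta)\ge\cJ(c_1\cJ+c_2I)^{-1}\cJ\ge\cJ/c_1-c_2I .\qedhere
\]
\end{proof}

\begin{rem}
The additive loss does not involve $S$ or $m$. Along any sequence of problems with bounded $p$, $n$ and $\varrho$, the relative loss can be made to vanish as soon as $\lambda_{\min}(\cJ)\to\infty$. This includes privacy levels that tend to zero.
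\end{rem}

\subsection{Attainability for Dynamic Systems}

Let $x(t)\in\mR^{m_0}$, $t=1,\dots,K$, be a centered stationary Gaussian process whose coordinates are divided among the participants. Its spectral density is
\[
\Phi_\theta(\omega)=\textstyle\sum_h\mE_\theta[x(t+h)x(t)^\top]e^{-\mathrm ih\omega}.
\]
The privacy level is $S=I_K\otimes S_0$, where $S_0>0$ is fixed and block diagonal with respect to the participants.

\begin{assum}\label{as:1}
The set $\Theta\subset\mR^n$ is compact and convex with nonempty interior. For $\theta$ in a neighborhood of $\Theta$, $\Phi_\theta(\omega)$ is positive definite, and it and its first two derivatives in $\theta$ are continuous in $(\theta,\omega)$ on the frequency circle. On $\Theta$, the map $\theta\mapsto\Phi_\theta$ is injective and the functions $\partial_1\Phi_\theta,\dots,\partial_n\Phi_\theta$ are linearly independent.
\end{assum}

This covers regularly identifiable stable ARMAX and state-space models, in open or closed loop, when the inputs and outputs are jointly Gaussian with a positive definite spectrum. Let the Hermitian matrix $G_a(\theta,\omega)$ solve
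\[
\Phi G_a\Phi+\Phi G_aS_0^{-1}+S_0^{-1}G_a\Phi=\partial_a\Phi .
\]
For Hermitian matrix functions put $\langle A,A'\rangle=\frac1{4\pi}\int_{-\pi}^\pi\tr(AA')\,\mathrm d\omega$, with norm $\|\cdot\|_2$. Define
\[
\bar\cJ_{aa'}(\theta)=\langle G_a(\theta),\partial_{a'}\Phi_\theta\rangle .
\]
The operator that defines $G_a$ is positive definite, so $\bar\cJ(\theta)>0$ under Assumption~\ref{as:1}.

Let $q=\lceil\ln K\rceil$. Let $\Pi$ be the orthogonal projection onto the functions $A(\omega)=\sum_{|h|\le q}A_he^{-\mathrm ih\omega}$ with real $A_h=A_{-h}^\top$. This space has an orthonormal basis $A^{(1)},\dots,A^{(N)}$ with $N=O(q)$, each element involving one pair of lags $\pm h$ and satisfying $\sup_\omega\|A^{(j)}(\omega)\|\le2$. Let $T_K(A)$ be the block Toeplitz matrix with blocks $A_{t-t'}$.

\begin{alg}[Identification without a center]\label{alg:2}
Let $K\ge8$.
\begin{enumerate}[leftmargin=2em]
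\item Release $g_j(x)=\frac12x^\top T_K(A^{(j)})x$, $j=1,\dots,N$, by Algorithm~\ref{alg:1} with $N$ statistics, $\eta=1/\ln K$, $\beta=1/K$ and $\kappa=4N\|S_0^{-1}\|^2$. Put $\hat\Phi=K^{-1}\sum_j\hat g_jA^{(j)}$.
\item Let $\tilde\theta$ be a measurable minimizer of $\|\hat\Phi-\Pi\Phi_\theta\|_2$ over $\Theta$.
\item With $M_{aa'}(\theta)=\langle G_a(\theta),\Pi\partial_{a'}\Phi_\theta\rangle$, which is invertible for large $K$, output
\[
\hat\theta=\tilde\theta+M(\tilde\theta)^{-1}\big(\langle G_a(\tilde\theta),\hat\Phi-\Pi\Phi_{\tilde\theta}\rangle\big)_{a=1}^n .
\]
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:dyn}
Suppose that Assumption~\ref{as:1} holds.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item For any sequence of $S$-private mechanisms, any estimators $\hat\theta$, biased or not, any interior point $\theta_0$ and any $v\in\mR^n$,
\[
\lim_{r\downarrow0}\ \liminf_{K\to\infty}\ \sup_{|\theta-\theta_0|\le r}K\,\mE_\theta\big(v^\top(\hat\theta-\theta)\big)^2\ge v^\top\bar\cJ(\theta_0)^{-1}v .
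\]
\item Algorithm~\ref{alg:2} is an $S$-private two-round public protocol and, uniformly on $\Theta$,
\[
K\,\mE_\theta\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\to\bar\cJ(\theta)^{-1}.
\]
\end{enumerate}
\end{thm}

See Appendix~\ref{app} for the proof.

\begin{rem}
Let $S_0=sI$ and $n=1$. In an eigenbasis of $\Phi(\omega)$, with eigenvalues $\phi_j$,
\[
\bar\cJ=\frac1{4\pi}\int_{-\pi}^\pi\sum_{j,k}\frac{|(\partial\Phi)_{jk}|^2}{\phi_j\phi_k+(\phi_j+\phi_k)/s}\,\mathrm d\omega .
\]
If the participants only publish $x+\cN(0,S^{-1})$, Whittle's formula has the denominator $(\phi_j+1/s)(\phi_k+1/s)$. The extra term $1/s^2$ comes from the product of the privacy noises. As $s\to0$, it lowers the information from order $s$ to order $s^2$.
\end{rem}

\subsection{Necessity of the Second Round}

Consider
\begin{equation}\label{eq:reg}
y(t)=\theta u(t)+w(t),\qquad t=1,\dots,K,
\end{equation}
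where all $u(t)$ and $w(t)$ are independent standard Gaussian variables. One participant holds $x_1=u$, another holds $x_2=y$, and $S=sI$. At $\theta=0$, formula \eqref{eq:J} gives $\cJ=Ks/(s+2)$.

\begin{thm}\label{thm:one}
For system \eqref{eq:reg} and every $K$, the maximum of $\cI_z(0)$ over $S$-private one-round public protocols is $K\varphi(s)$, where
\[
\varphi(s)=s/4\quad(s\le1),\qquad \varphi(s)=s^2/(1+s)^2\quad(s\ge1).
\]
In particular, $\varphi(s)<s/(s+2)$ for all $s>0$.
\end{thm}

\begin{proof}
At $\theta=0$, the vectors $x_1,x_2$ are independent standard Gaussian, and $\ell=x_1^\top x_2$. Put $\hat x_i=\mE[x_i|z]$, $M_i=\mE[\hat x_i\hat x_i^\top|R]$ and $F_i=\mE[\zeta_i\zeta_i^\top|R]$. With one round, the two pairs consisting of a participant's data and message are independent given $R$. Therefore
\[
\cI_z(0)=\mE(\hat x_1^\top\hat x_2)^2=\mE\tr(M_1M_2)\le\tfrac12\mE(\tr M_1^2+\tr M_2^2).
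\]
Lemma~\ref{lem:ibp} with constant $V$ gives $\hat x_i=\mE[\zeta_i|z]$. So $\hat x_i=\mE[Ax_i+(I-A)\zeta_i\mid z]$ for $A=F_i(I+F_i)^{-1}$. Jensen's inequality and $\mE[\zeta_i|x,R]=0$ give
\[
M_i\le A^2+(I-A)F_i(I-A)=A .
\]
The function $\varphi$ is concave, increasing and at least $t^2/(1+t)^2$ at every $t\ge0$. Since $\mE\tr F_i\le Ks$, we get $\mE\tr M_i^2\le\mE\tr\varphi(F_i)\le K\varphi(s)$.

For $s\ge1$, equality holds when both participants publish $x_i+\cN(0,I/s)$. For $s<1$, it holds when they toss a public coin, publish $x_i+\cN(0,I)$ with probability $s$, and publish nothing otherwise.
\end{proof}

\subsection{Failure Beyond Degree Two}

Let $f(u)=\sum_{\alpha\subset\{1,\dots,p-1\}}f_\alpha\prod_{j\in\alpha}u_j$ be a nonzero multi-affine polynomial, and consider
\begin{equation}\label{eq:multi}
y(t)=\theta f\big(u_1(t),\dots,u_{p-1}(t)\big)+w(t),\qquad t=1,\dots,K .
\end{equation}
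All inputs and noises are independent standard Gaussian variables. Each of the $p$ signals $u_1,\dots,u_{p-1},y$ has its own owner, and $S=sI$. Put
\[
j_s=\sum_\alpha\frac{s\,f_\alpha^2}{s+|\alpha|+1}.
\]

\begin{thm}\label{thm:cubic}
For system \eqref{eq:multi} at $\theta=0$, the following hold.
\begin{enumerate}[label=\roman*),leftmargin=2em]
\item The supremum of $\cI_z(0)/K$ over all $S$-private mechanisms tends to $j_s$ as $K\to\infty$.
\item If $f$ is affine, the supremum over $S$-private two-round public protocols has the same limit.
\item If $f$ is not affine, there is $c=c(f,s)>0$ such that $\cI_z(0)\le(j_s-c)K$ for every $K$ and every $S$-private public protocol, with any number of rounds.
\end{enumerate}
\end{thm}

See Appendix~\ref{app} for the proof. It uses only the factorization \eqref{eq:rect} of a protocol, and it gives no numerical value for $c$.

\begin{rem}
Part iii) applies to the bilinear system $y=\theta u_1u_2+w$. Hence Theorem~\ref{thm:quad} cannot be extended to the cubic statistic $\sum_tx_1(t)x_2(t)x_3(t)$, even with an additive term $o(K)$. Such an extension would give $\cI_z(0)/K\to j_s$.
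\end{rem}

\section{A Worked Example}\label{sec:ex}

The table gives the limit of $K/\cI_z(0)$ for system \eqref{eq:reg}. The entries are computed from the formulas above. Without a privacy constraint the value is $1$.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & formula for $s\le1$ & $s=1$ & $s=0.1$ & $s=0.01$\\
\hline
Additive Gaussian noise & $(1+1/s)^2$ & 4 & 121 & 10201\\
Best one-round protocol & $4/s$ & 4 & 40 & 400\\
Two-round protocol & $1+2/s$ & 3 & 21 & 201\\
Best trusted center & $1+2/s$ & 3 & 21 & 201\\
\hline
\end{tabular}
\end{center}

Public randomness alone repairs the order in $s$. The second round closes the remaining gap, after which neither further rounds nor a center can improve the limit.

\section{Conclusion}\label{sec:concl}

For regular stationary Gaussian systems under a block diagonal Fisher information constraint, honest-but-curious participants can asymptotically attain the accuracy of the best trusted center in two public rounds. The reason is a finite-sample release theorem for quadratic statistics that holds on arbitrary data. In the regression models studied at zero gain, one round is not enough, and no number of rounds is enough once the score contains a product of three participants' signals.

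Three questions remain open: the exact limit of public protocols for nonlinear systems, the corresponding limit under non-Gaussian noise, and the cost of protection against participants who deviate from the protocol.

\appendix
\section{Supplementary Proofs}\label{app}

\subsection*{Proof of Proposition~\ref{prop:dp}}

Take $S=I$ and $\delta=x'-x$. All probabilities in the next paragraph are computed under $x$. A nonnegative quadratic form $Y$ in centered Gaussian variables with $\mE Y\le\bar y$ satisfies $\mE e^{Y/(4\bar y)}\le\sqrt2$. This follows by diagonalizing the form and using $\prod_j(1-w_j)\ge1-\sum_jw_j$.

By \eqref{eq:Q2}, $Q_2$ is a sum of $L$ independent such forms, each with mean at most $\eta|\delta|^2/(2L)$. Hence
\[
\mP(Q_2>\eta|\delta|^2)\le(2/e)^{L/2}\le e^{-L/7}.
\]
Similarly, \eqref{eq:split} gives $\mP(|\Gamma_i^{-1/2}e_i|>\eta|\delta_i|)\le\sqrt2e^{-\eta L/8}$. The bound $\mP(\chi_k^2\le k-2\sqrt{kt})\le e^{-t}$ \citep{laurent}, with $t=\eta^2L/16$ and $n\le\eta L/32$, gives
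\[
\mP\big(\chi^2_{L-n+1}<L/(1+\eta)\big)\le e^{-\eta^2L/16}.
\]
Outside the last two events for every $i$, \eqref{eq:split} and \eqref{eq:wish} imply $Q_3\le(1+\eta)^3|\delta|^2/\gamma=|\delta|^2/\tau$. So the inequalities
\begin{equation}\label{eq:good}
Q_2\le\eta|\delta|^2,\qquad Q_3\le|\delta|^2/\tau
\end{equation}
both hold except with probability at most $4pe^{-\eta^2L/16}\le\beta$.

For this fixed pair $(x,x')$, modify the protocol so that it aborts before any stage whose inequality in \eqref{eq:good} fails. This is a function of the public past. The modified protocol is an adaptive composition of three Gaussian stages whose squared shifts are at most $|\delta|^2/\tau$, $\eta|\delta|^2$ and $|\delta|^2/\tau$. These add up to $|\delta|^2$. By the composition theorem for Gaussian differential privacy \citep{dong}, its two output laws are at least as hard to distinguish as $\cN(0,1)$ and $\cN(|\delta|,1)$. They therefore satisfy the claimed inequality without $\beta$.

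Let $\mathcal O$ be a set of complete transcripts. The modification lowers its probability by at most $\beta$ under $x$, and does not raise it under $x'$. The claim follows. \qed

\subsection*{Proof of Theorem~\ref{thm:dyn}}

All estimates are uniform in $\theta\in\Theta$. We use the Toeplitz bounds $\|T_K(A)\|\le\sup_\omega\|A(\omega)\|$, $\|T_K(A)\|_F^2\le2K\|A\|_2^2$ and
\[
\|T_K(A)T_K(A')-T_K(AA')\|_F=o(\sqrt K).
\]
For trigonometric polynomials the last difference has a bounded number of nonzero entries. By uniform approximation, the estimate holds uniformly on compact sets of continuous symbols.

Here $\Sigma=T_K(\Phi_\theta)$, whose spectrum is bounded and bounded away from zero. So $\cL$ and $\cL^{-1}$ are bounded uniformly in $K$, and
\begin{equation}\label{eq:toep}
\|\cL(T_K(G_a))-T_K(\partial_a\Phi)\|_F=o(\sqrt K),\qquad
\frac{\tr\big(T_K(G_a)T_K(\partial_{a'}\Phi)\big)}{2K}\to\bar\cJ_{aa'} .
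\end{equation}
It follows that the matrix $\cJ$ in \eqref{eq:J} satisfies $\cJ/K\to\bar\cJ$.

\textbf{Part i).} Let $v\neq0$ and $v'=\bar\cJ(\theta_0)^{-1}v$. Restrict the model to a segment $\theta_0+tv'$ inside the ball of radius $r$. By Theorem~\ref{thm:gauss}~i), the information about $t$ is at most $K(v^\top v'+\epsilon_r+o(1))$, where $\epsilon_r\to0$ as $r\to0$. Place on the segment a smooth prior that vanishes at the endpoints and has finite information $C_r$. The van Trees inequality \citep{gill} bounds the Bayes risk for $v^\top\theta$ from below by
\[
\frac{(v^\top v')^2}{K(v^\top v'+\epsilon_r+o(1))+C_r}.
\]
This proves i).

\textbf{Part ii).} Privacy follows from Theorem~\ref{thm:quad}. With the chosen parameters, $c_1\to1$ and $c_2$ is bounded by a power of $\ln K$. Put $e=\hat\Phi-\Pi\Phi_\theta$. Since $\mE g_j=K\langle A^{(j)},\Phi_\theta\rangle+O(q)$, we have $\|\mE e\|_2=O(q^{3/2}/K)$. For $A$ in the range of $\Pi$ and $T=T_K(A)$, formula \eqref{eq:cov} gives
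\begin{align*}
K^2\Var\langle A,e\rangle&=\tfrac12\tr(T\Sigma T\Sigma)+c_1\tr(TS^{-1}T\Sigma)+c_2\|A\|_2^2\\
&=\tfrac12\tr\big(T\cL(T)\big)+o(K)\|A\|_2^2 .
\end{align*}
In particular, $\mE\|e\|_2^2=O(N/K)$. The functions $G_a(\theta)$ form a compact set, so $\Pi G_a(\theta)\to G_a(\theta)$ uniformly in $\|\cdot\|_2$. With \eqref{eq:toep} and polarization, this gives
\begin{equation}\label{eq:lim}
K\,\mE\big[\langle G_a(\theta),e\rangle\langle G_{a'}(\theta),e\rangle\big]\to\bar\cJ_{aa'}(\theta),\qquad M(\theta)\to\bar\cJ(\theta).
\end{equation}
By \eqref{eq:err}, each coordinate of $e$ is a polynomial of degree at most three in jointly Gaussian variables. The $L^4$ and $L^2$ norms of such polynomials are equivalent, with an absolute constant \citep[Chapter 5]{janson}. Hence $\mE\|e\|_2^4=O(N^2/K^2)$.

By Assumption~\ref{as:1}, the secants $(\Phi_\theta-\Phi_{\theta'})/|\theta-\theta'|$ lie in a compact set that does not contain zero. On this set $\Pi$ converges uniformly to the identity. So for large $K$,
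\[
|\tilde\theta-\theta|\le C\|\Pi(\Phi_{\tilde\theta}-\Phi_\theta)\|_2\le2C\|e\|_2 .
\]
Taylor's formula gives
\[
\hat\Phi-\Pi\Phi_{\tilde\theta}=e+\textstyle\sum_a(\theta_a-\tilde\theta_a)\Pi\partial_a\Phi_{\tilde\theta}+O(\|e\|_2^2).
\]
The maps $G_a$ and $M^{-1}$ are Lipschitz in $\theta$, uniformly for large $K$. Therefore
\[
\hat\theta-\theta=M(\theta)^{-1}\big(\langle G_a(\theta),e\rangle\big)_{a=1}^n+O(\|e\|_2^2).
\]
Since $K\,\mE\|e\|_2^4\to0$, part ii) follows from \eqref{eq:lim}. \qed

\subsection*{Proof of Theorem~\ref{thm:cubic}}

Write $x_j=u_j$ for $j<p$, $x_p=y$ and $x(t)=(x_1(t),\dots,x_p(t))$. At $\theta=0$ all entries are independent standard Gaussian. The score is $\ell=\sum_tl(x(t))$, where $l(\xi)=f(\xi_1,\dots,\xi_{p-1})\xi_p$. Expand $l=\sum_\alpha l_\alpha\xi^\alpha$ over subsets $\alpha\subset\{1,\dots,p\}$, and put
\[
\psi_\alpha=\frac{l_\alpha}{s+|\alpha|},\qquad \psi=\sum_\alpha\psi_\alpha\xi^\alpha,\qquad
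\Psi=\sum_t\psi(x(t)),\qquad \cE=s\Psi+\nabla\Psi^\top\zeta .
\]
Then $\ell=s\Psi+\cD\nabla\Psi$, and orthonormality of the monomials gives
\begin{equation}\label{eq:js}
s\,\mE[\psi l]=s^2\mE\psi^2+s\,\mE|\nabla\psi|^2=j_s .
\end{equation}
By Lemma~\ref{lem:ibp}, $\mE[\cE|z]=\mE[\ell|z]$ and $\mE\cE^2\le Kj_s$. So every $S$-private mechanism satisfies
\begin{equation}\label{eq:deficit}
\cI_z(0)\le Kj_s-\mE\Var(\cE\mid z).
\end{equation}

\textbf{Parts i) and ii).} Let $\chi\ne0$ be smooth with compact support on $\mR^p$, and put $g=\sum_t\chi(x(t))$ and $k_0=\sup\|\nabla^2\chi\|$. A center can use a smoothly varying noise level, in the spirit of \citet{nissim}, and release
\[
z\sim\cN\big(g(x),\,\varsigma(x)\big),\qquad \varsigma=(|\nabla g|^2+2k_0^2/s)/s .
\]
Its Fisher information matrix is $\nabla g\nabla g^\top/\varsigma+\nabla\varsigma\nabla\varsigma^\top/(2\varsigma^2)$. Since $|\nabla\varsigma|\le2k_0|\nabla g|/s$, the norm of this matrix is at most
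\[
\frac{s|\nabla g|^2+2k_0^2}{|\nabla g|^2+2k_0^2/s}=s .
\]
Moreover,
\[
\frac{\cI_z(0)}K\ge\frac{(\mE[z\ell])^2}{K\Var z}\longrightarrow\frac{(\mE[\chi l])^2}{\Var\chi+\mE|\nabla\chi|^2/s}.
\]
Let $\chi\to\psi$ in the Gaussian Sobolev norm. By \eqref{eq:js} the right side tends to $j_s$, which together with \eqref{eq:deficit} proves i). If $f$ is affine, then $\Psi$ is quadratic with a Hessian bounded in $K$. Release it by Algorithm~\ref{alg:1}. The same calculation, with \eqref{eq:cov} and then $\eta\to0$, proves ii).

\textbf{Part iii).} By \eqref{eq:deficit}, it suffices to rule out a sequence of horizons and protocols along which
\begin{equation}\label{eq:contra}
K^{-1}\mE\Var(\cE\mid z)\to0 .
\end{equation}
Suppose there is one. All limits below are taken along it.

By \eqref{eq:rect}, the blocks $x_i$ are independent given $z$. The conditional density of $x_i$ has score $\sigma_i=\zeta_i-x_i$, and $\mE[\sigma_i\sigma_i^\top]\le(1+s)I$. Put $C_i=\Cov(x_i|z)$ and $A_i=C_i^{-1}$. Integration by parts gives $\mE[\sigma_i|z]=0$ and $\mE[\sigma_ix_i^\top|z]=-I$. Thus $A_i\le\mE[\sigma_i\sigma_i^\top|z]$, and
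\[
\mE\tr A_i\le(1+s)K,\qquad \mE\tr C_i\le K .
\]
Choose a monomial $\alpha$ of maximal degree in $\psi$. Then $|\alpha|\ge3$. Choose any two of its members and relabel them $1$ and $2$. Let $h=\partial_1\partial_2\psi$, a nonzero polynomial in $\xi_3,\dots,\xi_p$.

\emph{Step 1: a matrix relation.} Condition on $z,x_3,\dots,x_p$. Up to a function of $x_1$ and a function of $x_2$,
\[
\cE=x_1^\top Wx_2+\sigma_1^\top Yx_2+x_1^\top Y\sigma_2 ,
\]
where $Y$ and $W$ are diagonal with entries
\[
Y_{tt}=h(x(t)),\qquad W_{tt}=(s+2)h(x(t))+\textstyle\sum_{j\ge3}\partial_jh(x(t))\,\zeta_j(t).
\]
Let $\bar x_i=x_i-\mE[x_i|z]$. The conditional mean of $\cE\,\bar x_1\bar x_2^\top$ is $C_1WC_2-YC_2-C_1Y$. The entries of $A_1^{1/2}\bar x_1\bar x_2^\top A_2^{1/2}$ are conditionally centered and orthonormal. Bessel's inequality and \eqref{eq:contra} give
\begin{equation}\label{eq:bessel}
K^{-1}\mE\big\|C_1^{1/2}(W-A_1Y-YA_2)C_2^{1/2}\big\|_F^2\to0 .
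\end{equation}

\emph{Step 2: its diagonal.} For a random $K\times K$ matrix $X$, let $\mathsf s(X)$ be a uniformly chosen singular value. Call a sequence $X$ \emph{null}, \emph{tight} or \emph{uniformly integrable} (UI) if $\mathsf s(X)$ tends to zero in probability, is tight or is uniformly integrable, respectively. By the singular value inequalities for sums and products \citep[Theorem 3.3.16]{horn},
\[
\max\big\{\mP(\mathsf s(X+X')>a+b),\ \mP(\mathsf s(XX')>ab)\big\}\le\mP(\mathsf s(X)>a)+\mP(\mathsf s(X')>b).
\]
So sums of null sequences are null, sums of UI sequences are UI, and the product of a null and a tight sequence is null.

The $A_i$ are tight. Pass to a subsequence along which every $\mathsf s(A_i)$ converges in law. The limits have finite means. By a diagonal argument, choose $\Lambda\to\infty$ so slowly that each $\mE\min\{\mathsf s(A_i),\Lambda\}$ converges to the corresponding mean. Then the spectral truncations $\bar A_i=\min\{A_i,\Lambda\}$ are UI, and $A_i-\bar A_i$ is null. Since $A_i^{1/2}$ and $Y$ are tight, \eqref{eq:bessel} shows that
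\[
M=W-\bar A_1Y-Y\bar A_2
\]
is null.

For fixed $r$, let $P$ be the diagonal projection onto the indices $t$ with $|x(t)|\le r$. The variable $\mathsf s(W)$ is bounded in $L^{3/2}$, and $\|YP\|$ is bounded. So $PMP$ is both null and UI, and $\mE\,\mathsf s(PMP)\to0$. The sum of the absolute diagonal entries of a matrix is at most the sum of its singular values. From now on let $t$ be an independent uniform index. We obtain
\begin{equation}\label{eq:diag}
\mE\big[|M_{tt}|\,\mathbf 1_{\{|x(t)|\le r\}}\big]\to0,\qquad
M_{tt}=\lambda\,h(x(t))+\textstyle\sum_{j\ge3}\partial_jh(x(t))\,\zeta_j(t),
\end{equation}
where
\[
\lambda=s+2-(\bar A_1)_{tt}-(\bar A_2)_{tt}
\]
is a function of $(z,t)$. In particular, $M_{tt}\to0$ in probability. The variable $\lambda$ is UI, because Jensen's inequality gives $\mE((\bar A_i)_{tt}-a)_+\le\mE(\mathsf s(\bar A_i)-a)_+$ for all $a$.

\emph{Step 3: $\mE\lambda\to0$.} Let $\Omega_r$ be the event that $|x(t)|\le r$ and $|h(x(t))|\ge1/r$. Since $\mE[\zeta|x]=0$, \eqref{eq:diag} gives
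\[
\mE[\lambda\mathbf 1_{\Omega_r}]=\mE\big[\mathbf 1_{\Omega_r}M_{tt}/h(x(t))\big]\to0 .
\]
The probability of $\Omega_r$ is the same for all members of the sequence, and tends to one as $r\to\infty$. As $\lambda$ is UI, $\mE\lambda\to0$.

\emph{Step 4: the conditional variances tend to one.} Let $\cG$ be generated by $z$, $t$ and all $x(t')$ with $t'\ne t$. Given $\cG$, the pairs $(x_j(t),\zeta_j(t))$ are independent over $j$. Put
\[
\rho_j=x_j(t)-\mE[x_j(t)|\cG],\qquad v_j=\mE[\rho_j^2|\cG].
\]
Both are bounded in every $L^k$, $k<\infty$, and $\mE v_j\le1$. Integration by parts in the single coordinate $x_j(t)$ gives $\mE[\rho_j\sigma_j(t)|\cG]=-1$. Hence
\[
\mE[\rho_j\zeta_j(t)|\cG]=v_j-1,\qquad \mE[1/v_j]\le\mE\sigma_j(t)^2\le1+s .
\]
Let $\alpha'=\alpha\setminus\{1,2\}$. On the $\cG$-measurable event $|\lambda|\le r$, the product $M_{tt}\prod_{j\in\alpha'}\rho_j$ is UI, so it tends to zero in $L^1$ there. Since $\lambda$ is tight, its conditional mean given $\cG$ tends to zero in probability.

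In this conditional mean, a monomial of $h$ that omits some $j\in\alpha'$ contributes zero. By maximality of $\alpha$, only the monomial $\alpha'$ remains. The conditional mean therefore equals
\[
\psi_\alpha\Big(\lambda+\sum_{j\in\alpha'}(1-1/v_j)\Big)\prod_{j\in\alpha'}v_j .
\]
Each $1/v_j$ is tight, so the middle factor tends to zero in probability. Equivalently,
\[
0\le\sum_{j\in\alpha'}\Big(v_j+\frac1{v_j}-2\Big)=U+o_{\mP}(1),\qquad U=\lambda+\sum_{j\in\alpha'}(v_j-1).
\]
The variable $U$ is UI, its negative part tends to zero in probability, and $\limsup\mE U\le0$ by Step 3. Thus $U\to0$ in $L^1$, and $v_j\to1$ in probability for every $j\in\alpha'$.

The pair labeled $1,2$ was an arbitrary pair in $\alpha$, and $|\alpha|\ge3$. Repeating Steps 1--4 with the other pairs shows that $v_j\to1$ for every $j\in\alpha$, including $j=1,2$.

\emph{Step 5: the contradiction.} Let $i\in\{1,2\}$. The determinant of $C_i$ is the product of the successive linear prediction error variances of the coordinates of $x_i$, given $z$. The factor for coordinate $t$ is at least $\mE[v_i|z,t]$. By Jensen's inequality,
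\[
-K^{-1}\mE\ln\det C_i\le\mE[-\ln v_i].
\]
The right side has upper limit at most zero, because $v_i\to1$ in probability and $\mE[1/v_i]$ is bounded. With $\mE\tr C_i\le K$, we get
\[
K^{-1}\mE\tr(C_i-I-\ln C_i)\to0 .
\]
So $\mathsf s(C_i)\to1$ in probability, and hence $\mathsf s(\bar A_i)\to1$ in probability. Since $\bar A_i$ is UI, $K^{-1}\mE\tr\bar A_i\to1$. Therefore $\mE\lambda\to s>0$, which contradicts Step 3. \qed

\end{document}
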